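# Minimum Hitting Set of Interval Bundles: Short Proofs and Hardness for Bundles of Size Two

Claude

*Autonomous unpublished manuscript*

**Abstract** In the minimum hitting set of interval bundles problem (MHSIB), one is given several sets of integer intervals, called bundles, and seeks the fewest integers that together contain a whole bundle from each set. An instance is convex if the union of the bundles of each set is an interval. Gottschau and Leichter proved that MHSIB is NP-hard in three restricted cases, and that it is solvable in polynomial time on convex instances with at most two bundles per set. We give short proofs of both theorems. Our reduction for convex instances with bundles of a common size $a$ works for every fixed $a\ge 2$, which answers a question they left open. The polynomial case reduces to finding a longest chain in a partial order on a subset of the ground set.

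**Keywords** Hitting set · Interval bundles · NP-hardness · Partial orders

## 1 Introduction

An instance of the MINIMUM HITTING SET OF BUNDLES PROBLEM (MHSB) of Angel et al. [1] consists of an explicitly listed ground set $\Omega$ and a family $\mathcal F$. Each member $F\in\mathcal F$ is a nonempty set of subsets of $\Omega$, called *bundles*. We say that $S\subseteq\Omega$ *covers* a bundle $U$ if $U\subseteq S$, and that $S$ *hits* $F$ if it covers some bundle of $F$. We call $S$ *feasible* if it hits every member of $\mathcal F$, and we seek a feasible $S$ of minimum size. We write $F_{\max}:=\max_{F\in\mathcal F}|F|$.

In scheduling terms, the elements are time slots, each $F$ is a job, and its bundles are the permitted ways to run it. Jobs may share slots, and we pay for each slot in use. If jobs cannot be interrupted, the bundles are intervals. This case is the MINIMUM HITTING SET OF INTERVAL BUNDLES PROBLEM (MHSIB). Its main complexity classification consists of Theorems 1 and 2 of Gottschau and Leichter [5], and these are the two results we reprove.

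### 1.1 Related Work

Angel et al. [1] gave an $F_{\max}$-approximation algorithm for MHSB. When each job has a fixed length and may start anywhere in its time window, MHSIB is solvable in polynomial time. This follows from the work of Khandekar et al. [7] on busy time, as explained by Eskandarzadeh et al. [2] in their study of railway maintenance.

The closest work is [5], and we know of no other proofs of its first two theorems. We keep two of its ideas: encoding an edge by two singleton bundles, and adding filler bundles to make a set convex.

Our other ingredients are also known. Forcing a truth assignment by a budget that pays for exactly one literal per variable is the device of the textbook reduction from 3-SAT to vertex cover [3]. Replacing a choice between two bundles by pairwise conflicts is essentially the reduction of Marathe and Ravi [9] from minimum satisfiability to vertex cover. The ordering property in our proof of Theorem 2 is the one that characterizes cocomparability graphs [8], in which maximum independent sets are classically computed as longest chains [4].

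Our proofs of Theorems 1 and 2 use only one outside result: vertex cover and CNF satisfiability are NP-hard [6].

### 1.2 Our Results

**Hardness.** Theorem 1 proves NP-hardness in the three cases of [5, Theorem 1]. The first is vertex cover in different notation, exactly as in [5]. In the two convex cases, the task is to prevent a solution from profiting from the filler bundles. In [5] this is done by making the fillers expensive, which requires padding that grows with the input graph. Our proofs need no such cost estimates.

- For convex instances with three bundles per set, we use two elements per vertex in place of at least $|V|+2$. A solution may cover fillers, since halving its elements yields a vertex cover anyway.
- For convex instances with bundles of a common size $a$, the construction in [5] uses $a=4|V|+1$, a dummy vertex, and forced bundles that nearly coincide with the vertex bundles. We use a budget that is spent entirely on choosing a truth assignment, so that no filler is covered. This works for every fixed $a\ge2$. The complexity for constant $a$ was left open in [5, Sect. 4].

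**Convex instances with two bundles per set.** The algorithm of [5, Theorem 2] searches a layered graph with $\Theta(n^3)$ vertices, where $n=|\Omega|$, defined by four edge types and four deletion rules. We look instead at the elements a solution omits. The sets that can be omitted are exactly the chains of a partial order on at most $n$ elements. The argument, given in Theorem 2, needs convexity but does not need the individual bundles to be intervals.

**Remark 1** Instances in [5, Remark 2] are normalized as follows:

- (R1) no bundle is empty;
- (R2) no bundle properly contains another bundle of the same set;
- (R3) for distinct $F,F'\in\mathcal F$, some bundle of $F$ contains no bundle of $F'$.

We call such instances *reduced*. The restriction matters for hardness, because deleting a redundant bundle can destroy convexity. We therefore prove hardness for reduced instances. Our algorithm does not need the restriction.

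## 2 Minimum Hitting Set of Interval Bundles

From now on $\Omega=[n]:=\{1,\dots,n\}$, and $[p,q]$ denotes the interval $\{p,p+1,\dots,q\}$. We use the terminology of [5].

**Definition 1** A family $\mathcal F$ on $[n]$ is

(i) *convex* if $\bigcup_{U\in F}U$ is an interval for each $F\in\mathcal F$;

(ii) *$a$-simple* if each of its bundles has exactly $a$ elements.

**Theorem 1** *MHSIB is NP-hard on each of the following classes of reduced instances:*

*(i) $\mathcal F$ is 1-simple and $F_{\max}=2$;*

*(ii) $\mathcal F$ is convex and $F_{\max}=3$;*

*(iii) $\mathcal F$ is convex and $a$-simple, where $a\ge2$ is any fixed integer.*

*Proof* For (i) and (ii), let $G=([r],E)$ be an instance of vertex cover with $E\neq\emptyset$.

**(i)** Take $n=r$ and one set $\{\{i\},\{j\}\}$ for each edge $\{i,j\}$. The feasible solutions are the vertex covers of $G$.

**(ii)** Take $n=2r$ and, for each edge $\{i,j\}$ with $i<j$, the set
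$$F_{ij}:=\bigl\{\{2i\},\ [2i+1,2j-1],\ \{2j\}\bigr\}.$$
These three bundles partition $[2i,2j]$, so the family is convex.

If $C$ is a vertex cover, then $\{2i:i\in C\}$ is feasible. Conversely, if $S$ is feasible, then for each edge $\{i,j\}$ with $i<j$ it contains one of $2i$, $2j-1$, $2j$. Hence $\{\lceil s/2\rceil:s\in S\}$ is a vertex cover of size at most $|S|$. The two optima are therefore equal.

In both constructions the bundles of a set are nonempty and disjoint, which gives (R1) and (R2). Given distinct edges $e$ and $e'$, choose $v\in e\setminus e'$. The singleton representing $v$ is a bundle for $e$ but not for $e'$; in (ii), note that every middle bundle contains an odd number. This gives (R3).

**(iii)** Let $\varphi$ be a CNF formula in the variables $x_1,\dots,x_r$, viewed as a set of clauses. By deleting redundant clauses, we may assume that no clause contains both a variable and its negation, and that no clause contains another.

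Cut the ground set $[3ar]$ into $3r$ consecutive intervals of size $a$, called *tiles*, and let $\mathcal T$ be the set of tiles. Group the tiles into $r$ consecutive *blocks* of three. Shifting the first and second tiles of block $i$ one step to the right gives the *literal bundles* $U(x_i)$ and $U(\bar x_i)$, respectively (Fig. 1). Both lie in block $i$. Since $a\ge2$, neither is a tile.

```
element           1   2   3   4   5   6
tiles            [-----] [-----] [-----]
literal bundles      [-----] [-----]
                      U(x1)   U(¬x1)
```
**Fig. 1** The first block for $a=2$

The family has one set for each variable $x_i$ and one for each clause $c$:
$$F_i:=\{U(x_i),U(\bar x_i)\},\qquad F_c:=\mathcal T\cup\{U(\ell):\ell\in c\}.$$
It is $a$-simple. It is convex, because the two bundles of $F_i$ are adjacent and the tiles partition the ground set. We claim that there is a feasible solution of size at most $ar$ if and only if $\varphi$ is satisfiable.

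For a truth assignment $\tau$, let $S_\tau$ be the union of the bundles of its true literals. It has size $ar$ and hits every $F_i$. Conversely, a set that hits every $F_i$ contains a literal bundle in each of the $r$ disjoint blocks. If its size is at most $ar$, it contains nothing else, so it equals some $S_\tau$.

Every bundle has size $a$ and lies in a single block, and $S_\tau$ has exactly $a$ elements in each block. Thus the only bundles covered by $S_\tau$ are those of the true literals. In particular, it covers no tile. So $S_\tau$ hits $F_c$ if and only if $\tau$ satisfies $c$, and the claim follows.

Finally, as all bundles have size $a$, conditions (R1) and (R2) hold, and (R3) says that no member of $\mathcal F$ is a subset of another. This is true because the sets $F_i$ are pairwise disjoint and contain no tile, no clause contains both $x_i$ and $\bar x_i$, and no clause contains another. $\square$

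**Remark 2** In [5], part (iii) is stated with $a$ being some function of $n$. A constant function qualifies, so Theorem 1 implies that statement. Our reduction also allows growing $a$, since it takes time polynomial in $a$ and the size of $\varphi$. For $r\ge2$, the choice $a=4r-3$, $n=3ar$ gives the same relation between $a$ and $n$ as the construction in [5].

We turn to the polynomial case.

**Theorem 2** *MHSB on $[n]$ is solvable in time $O(|\mathcal F|\,n^2)$ if $\mathcal F$ is convex and $F_{\max}\le2$, whether or not the bundles are intervals. In particular, MHSIB is solvable in polynomial time on such families.*

*Proof* Write each set as $\{U,U'\}$, allowing $U=U'$. Say that two elements $x,y$, possibly equal, *conflict* if $x\in U$ and $y\in U'$ for some $\{U,U'\}\in\mathcal F$. This relation is symmetric. A set $S$ fails to hit $\{U,U'\}$ exactly when its complement meets both $U$ and $U'$. Hence $S$ is feasible if and only if there is no conflict within $[n]\setminus S$.

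Let $X$ be the set of elements that do not conflict with themselves. For $x,y\in X$, write $x\prec y$ if $x<y$ and the two do not conflict.

The relation $\prec$ is transitive. Indeed, suppose that $x<y<z$, with $x\in U$ and $z\in U'$ for some $\{U,U'\}\in\mathcal F$. By convexity, $y$ lies in $U$ or in $U'$. In the first case it conflicts with $z$, and in the second with $x$.

The complements of the feasible solutions are therefore exactly the chains of the partial order $(X,\prec)$. The largest size $L(y)$ of a chain ending in $y$ satisfies
$$L(y)=1+\max\bigl(\{0\}\cup\{L(x):x\prec y\}\bigr).$$
We evaluate this from left to right, trace back a longest chain (empty if $X=\emptyset$), and return its complement in $[n]$. Tabulating the conflicts takes time $O(|\mathcal F|\,n^2)$, and the remaining steps take time $O(n^2)$. $\square$

For nonnegative element weights, the same proof applies with the summand $1$ replaced by the weight of $y$.

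## 3 Conclusion

On convex instances, MHSIB is solvable in polynomial time with at most two bundles per set and is NP-hard with three. For a common bundle size $a$, hardness on convex instances begins at $a=2$. The case $a=1$ is the classical problem of piercing intervals by points, which is solved by repeatedly choosing the smallest right endpoint of an interval not yet pierced.

The clause sets in Theorem 1(iii) contain many bundles. For fixed $a$, this cannot be avoided unless $\mathrm P=\mathrm{NP}$. A convex $a$-simple set spans at most $aF_{\max}$ consecutive elements, and instances whose sets have bounded span are solvable in polynomial time [5, Theorem 3(i)].

Our reduction separates optimum $ar$ from optimum at least $ar+1$, so it gives no constant-factor gap. We leave open whether convex $a$-simple instances with fixed $a\ge2$ admit a polynomial-time approximation scheme.
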